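# Attainable residual norms and Ritz values of restarted (block) GMRES beyond the matrix dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known constructions prescribe the residual norms and Ritz values of restarted GMRES for fewer iterations than the order $n$ of the matrix. We determine how much further one can go, assuming no breakdown, no end-of-cycle stagnation, and a cycle length $m$ that divides $n$. The largest number of iterations for which every admissible choice of residual norms and Ritz values, together with any $s$ non-zero eigenvalues, is attained by a complex system of order $n$ equals
$$n-1+\left\lfloor\frac{n-s}{m+1}\right\rfloor .$$
For block GMRES with $p$ right-hand sides, the same formula holds with $\nu=n/p$ in place of $n$, provided that $m$ divides $\nu$ and that Ritz values and eigenvalues are prescribed through $\lambda$-matrices. If the eigenvalues are prescribed only as numbers, the block case behaves differently. For $p\ge2$ and $\nu\ge 6m+11$, an arbitrary non-zero spectrum can be assigned along with at least $\nu-1+\lfloor(\nu-5)/(3m+3)\rfloor$ iterations.

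## 1. Introduction

We study restarted block GMRES with cycle length $m$, applied in exact arithmetic and with zero initial approximation to
$$AX=B,\qquad A\in\mathbb C^{n\times n},\quad B\in\mathbb C^{n\times p}.$$
The case $p=1$ is restarted GMRES. As in [10], we assume that
$$n=\nu p,\qquad \nu=\ell m$$
with positive integers $\nu$ and $\ell$.

Duintjer Tebbens and Meurant [3] for $p=1$, and Soodhalter [10] for general $p$, construct systems with prescribed eigenvalues, Ritz values and residual norms. The residual norms are specified through iteration $\nu-1$. It is pointed out in [10] that the last residual of cycle $\ell$ is left unspecified. A low-rank modification is proposed there which influences this residual but gives up control of the eigenvalues and Ritz values. This raises two questions: how long can residual norms and Ritz values be prescribed together, and what does each further iteration cost in eigenvalues?

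We prove the following for complex systems, in the absence of breakdown and end-of-cycle stagnation.

- For $p=1$, each iteration after the $(n-1)$st costs exactly $m+1$ eigenvalues in the worst case, and no Ritz values. The same holds for every $p$ when the spectral data are $\lambda$-matrices and the cost is counted in their degree (Theorem 4.5). One explicit prescription shows that the count cannot be improved (Theorem 3.3).
- The obstruction does not depend on fast convergence. For every strictly decreasing residual curve, some admissible Ritz $\lambda$-matrices cannot be attained through iteration $\nu+\ell+1$ (Theorem 3.4).
- For $p\ge2$ and $\nu\ge6m+11$, a number of further iterations proportional to $\nu/m$ can be prescribed without giving up any eigenvalue (Theorem 5.1).

The construction maps all cycles isometrically into one space of dimension $(m+1)p$. In that space, continuing a linear recurrence of order $\nu$ for one more step uses up $m+1$ of its block coefficients. A small perturbation then restores the full dimension.

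#### Notation

Let $\mathcal P$ be the space of polynomials in $z$ with coefficients in $\mathbb C^p$. Let $\mathcal P_j$ be the subspace of degree at most $j$, with $\mathcal P_{-1}=\{0\}$. A *$\lambda$-matrix* is a $p\times p$ matrix with columns in $\mathcal P$, and linear maps on $\mathcal P$ act on it column by column. For $g=\sum_i z^ic_i$ we write
$$g(A)\circ B=\sum_i A^iBc_i .$$
Then $(Pg)(A)\circ B=g(A)\circ(P(A)\circ B)$ for every $\lambda$-matrix $P$. The symbols $\succeq$ and $\succ$ denote the Loewner ordering, and $[a,b]$ denotes an interval of integers.

#### Organization of the paper

Section 2 reviews admissible behavior and earlier work. Section 3 gives the unattainable examples. Section 4 contains the matching construction, and Section 5 extends it to the full spectrum in the block case. We conclude in Section 6.

## 2. Restarted (block) GMRES and admissible convergence

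### 2.1. Residuals and Ritz values in one cycle

Let $R$ be the initial residual of a cycle. The cycle has *no breakdown* through its $j$th iteration if $[R,AR,\dots,A^jR]$ has full column rank. In that case, $\|g\|=\|g(A)\circ R\|_2$ defines an inner product on $\mathcal P_j$.

Any inner product on $\mathcal P_j$ determines the following objects:

- the monic $\lambda$-matrix $\Pi_j$ of degree $j$ whose columns are orthogonal to $\mathcal P_{j-1}$, and the Gram matrix $D_j$ of these columns;
- the $\lambda$-matrix $Q_j$ of degree at most $j$ with $Q_j(0)=I$ whose columns are orthogonal to $z\mathcal P_{j-1}$, and the Gram matrix $G_j$ of these columns.

For the inner product of a cycle, the $j$th residual is $R_j=Q_j(A)\circ R$, and $G_j=R_j^*R_j$. Prescribing $G_j$ is the same as prescribing its Cholesky factor, which is the block residual norm used in [7, 10].

We call $\Pi_j$ the *Ritz $\lambda$-matrix*. Its block companion matrix represents the orthogonal compression of $A$ to the block Krylov subspace, so the roots of $\det\Pi_j$ are the Ritz values. For $p=1$, prescribing $\Pi_j$ is the same as prescribing the Ritz values.

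The following formulas are a polynomial form of the peak-plateau relation; cf. [7, Proposition 3.2].

**Lemma 2.1.** *We have*
$$G_j^{-1}=\sum_{r=0}^j\Pi_r(0)D_r^{-1}\Pi_r(0)^*,\qquad Q_j=\sum_{r=0}^j\Pi_rD_r^{-1}\Pi_r(0)^*\,G_j. \tag{2.1}$$

*Proof.* Define $G_j$ and $Q_j$ by (2.1). Then $Q_j(0)=I$. Testing with the columns of $\Pi_0,\dots,\Pi_j$ shows that $\langle g,Q_jc\rangle=c^*G_jg(0)$ for all $g\in\mathcal P_j$ and $c\in\mathbb C^p$. Hence the columns of $Q_j$ are orthogonal to $z\mathcal P_{j-1}$ and have Gram matrix $G_j$. ∎

### 2.2. Admissible and attainable behavior

We number the iterations consecutively, so that iteration $j\in[1,m]$ of cycle $k$ has number $i=(k-1)m+j$. Its residual is $R_i$, and $R_0=B$.

**Definition 2.2.** A *prescription of length $N$* consists of Hermitian $p\times p$ matrices
$$G_0\succeq G_1\succeq\dots\succeq G_N\succ0$$
and, for each $i=(k-1)m+j\in[1,N]$, a monic $\lambda$-matrix $\Pi_i$ of degree $j$, such that

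1. $\operatorname{range}\Pi_i(0)=\operatorname{range}(G_i^{-1}-G_{i-1}^{-1})$;
2. $G_{i-1}\succ G_i$ whenever $m$ divides $i$.

A pair $(A,B)$ *attains* the prescription if its first $N$ iterations have no breakdown, satisfy $R_i^*R_i=G_i$, and have the Ritz $\lambda$-matrices $\Pi_i$.

Monotonicity and condition 1 are necessary by (2.1). For $p=1$, condition 1 says that zero is a Ritz value exactly at the stagnating iterations. Condition 2 excludes end-of-cycle stagnation in every direction, as in the constructions of [10]. Stagnation elsewhere is allowed.

**Lemma 2.3.** *Every prescription can be extended to any length. The data of each complete cycle are generated by some inner product on $\mathcal P_m$. If the $G_i$ decrease strictly, the prescription determines the residual $\lambda$-matrices $Q_j$ of every cycle.*

*Proof.* To extend a prescription, append $G_i=G_{i-1}/2$ and $\Pi_i=(z-1)^jI$.

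Now use local indices within one cycle. Put $C=\Pi_j(0)$ and $\Delta=G_j^{-1}-G_{j-1}^{-1}$. By condition 1, the matrix
$$D_j^{-1}:=C^\dagger\Delta (C^\dagger)^*+I-C^\dagger C$$
is positive definite and satisfies $CD_j^{-1}C^*=\Delta$. Put $\Pi_0=I$ and $D_0=G_0$, and declare the spaces $\Pi_j\mathbb C^p$ mutually orthogonal with Gram matrices $D_j$. By (2.1), this inner product generates the data.

If $\Delta\succ0$, then $C$ is nonsingular, and $CD_j^{-1}C^*=\Delta$ determines $D_j$. The last claim therefore follows from (2.1). ∎

In [7, 10], eigenvalues are assigned through block companion matrices. We use the following partial version.

**Definition 2.4.** Let $\Omega$ be a monic $\lambda$-matrix of degree $s\le\nu$ with block companion matrix $\mathcal C_\Omega$. We say that $A$ has the *spectral factor* $\Omega$ if $A$ is similar to a matrix
$$\begin{bmatrix}\mathcal C_\Omega&0\\ *&*\end{bmatrix}.$$
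The $sp$ roots of $\det\Omega$ are then eigenvalues of $A$. For $s=0$ the condition is void.

For full GMRES, the freedom to combine any convergence curve with any non-zero spectrum is due to Greenbaum, Pták and Strakoš [5]; see also [1]. Ritz values were added in [2], and the block case was treated in [7].

For restarted GMRES, Vecharynski and Langou [11] prescribe the residual norms at the ends of the cycles. The papers [3, 10] also prescribe the inner iterations and the Ritz values. In each of these works, the freely prescribed residual norms stop before iteration $\nu$. Schweitzer [9] prescribes the first $n$ iterations of restarted FOM and also obtains a result on the possible behavior of restarted GMRES after more than $n$ iterations. We know of no earlier result that prescribes both residual norms and Ritz values in that range. The proofs below do not depend on these constructions.

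## 3. Limits on attainable behavior

### 3.1. Cycles that reproduce a Richardson iteration

Suitable Ritz $\lambda$-matrices turn restarted GMRES into a Richardson iteration with known parameters.

**Lemma 3.1.** *Let $G_0\succ\dots\succ G_N\succ0$, and let $\theta_1,\dots,\theta_N$ be non-zero numbers. There is a prescription with these $G_i$ such that every pair attaining it satisfies*
$$R_i=(I-A/\theta_i)R_{i-1},\qquad 1\le i\le N .$$

*Proof.* Extend both sequences so that the last cycle is complete, and use local indices within a cycle. Put $\phi_j=\prod_{r=1}^j(1-z/\theta_r)$. Declare the spaces
$$(\phi_{j-1}-\phi_j)\mathbb C^p\quad(1\le j\le m)\qquad\text{and}\qquad \phi_m\mathbb C^p$$
mutually orthogonal, with Gram matrices $G_{j-1}-G_j$ and $G_m$, respectively.

The first $j$ of these spaces span $z\mathcal P_{j-1}$, and $\phi_j=\phi_m+\sum_{r>j}(\phi_{r-1}-\phi_r)$. Hence this inner product has $Q_j=\phi_jI$, with Gram matrix $G_j$. Prescribe its Ritz $\lambda$-matrices and apply the last claim of Lemma 2.3. ∎

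A linear relation among such residuals can be shifted by multiplying it with a polynomial in $A$. The next lemma, an argument of Newton polygon type, finds a shift for which the terms from one cycle dominate.

**Lemma 3.2.** *Let $0<\gamma<1$. Let $I_0,\dots,I_{d-1}$ be non-empty finite intervals of integers with $\max I_t=\min I_{t-1}-1$. Let $a_j\ge0$ for $j\in\bigcup_t I_t$, not all zero. Then there are $t$ and $j_*\in I_t$ such that*
$$a_{j_*}\gamma^{j_*t}=\max_j a_j\gamma^{jt}>0,\qquad \sum_{j\notin I_t}a_j\gamma^{jt}\le\frac{2\sqrt\gamma}{1-\gamma}\,a_{j_*}\gamma^{j_*t}.$$

*Proof.* Put $\beta_i=\max I_i+\frac12$ and $w_t(j)=\prod_{i=1}^t\gamma^{j-\beta_i}$. For fixed $t$, this is a constant multiple of $\gamma^{jt}$. If $j\in I_r$, the factors with $i\le r$ exceed one, and the others are less than one. Therefore
$$w_t(j)\le\gamma^{\operatorname{dist}(j,I_t)-1/2}\,w_r(j)\qquad(j\in I_r,\ t\ne r).$$
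Choose $t$ and $j_*\in I_t$ to maximize $a_{j_*}w_t(j_*)$. For $j\in I_t$ we have $a_jw_t(j)\le a_{j_*}w_t(j_*)$. For $j\notin I_t$ we have
$$a_jw_t(j)\le\gamma^{\operatorname{dist}(j,I_t)-1/2}\,a_{j_*}w_t(j_*).$$
Each distance occurs at most twice, and summing the geometric series completes the proof. ∎

### 3.2. An unattainable prescription

Apply Lemma 3.1 with
$$\gamma=\tfrac1{10},\qquad f_i=\gamma^{i(i+1)/2},\qquad G_i=f_i^2I,\qquad\theta_i=1. \tag{3.1}$$
By (2.1), the Ritz $\lambda$-matrix at iteration $i=(k-1)m+j$ is
$$\Pi_i=(z-1)^{j-1}(z-1+\gamma^{2i})\,I .$$

**Theorem 3.3.** *Let $0\le s\le\nu$. Suppose that a pair $(A,B)$ of order $n=\nu p$, with $\nu=\ell m$, attains the first $N$ iterations of (3.1), and that $\operatorname{rank}(I-A)^s\le(\nu-s)p$. Then*
$$N\le\nu-1+\left\lfloor\frac{\nu-s}{m+1}\right\rfloor .$$

The rank condition is void for $s=0$. It holds if $A$ has the spectral factor $(z-1)^sI$. For $p=1$, it holds whenever $1$ is an eigenvalue of algebraic multiplicity at least $s$.

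*Proof.* Put $d=\lfloor(\ell m-s)/(m+1)\rfloor+1$ and suppose that $N\ge\nu-1+d$. With $T=I-A$ we have $R_i=T^iB$ for $i\le N$.

The $(\nu-s+1)p$ columns of $R_s,\dots,R_\nu$ lie in the range of $T^s$. Hence $\sum_{j=s}^\nu R_jc_j=0$ for some $c_j\in\mathbb C^p$, not all zero. Multiplication by $T^t$ gives
$$\sum_{j=s}^{\nu}R_{j+t}c_j=0,\qquad 0\le t<d. \tag{3.2}$$

The intervals
$$I_t=[\ell m-t(m+1)-m,\ \ell m-t(m+1)]\cap[s,\nu],\qquad0\le t<d,$$
are non-empty and partition $[s,\nu]$. Moreover, $t<\ell$ and
$$I_t+t\subseteq[(\ell-t-1)m,\ (\ell-t)m].$$
Thus the residuals $R_{j+t}$ with $j\in I_t$ all belong to cycle $\ell-t$, counting its initial residual.

Apply Lemma 3.2 with $a_j=f_j\|c_j\|$ to obtain $t$ and $j_*$, and put $x_j=R_{j+t}c_j$. Since $f_{j+t}=f_jf_t\gamma^{jt}$, we have $\|x_j\|=f_ta_j\gamma^{jt}$. Consequently,
$$\Big\|\sum_{j\notin I_t}x_j\Big\|^2\le\frac{4\gamma}{(1-\gamma)^2}\|x_{j_*}\|^2=\frac{40}{81}\|x_{j_*}\|^2 .$$

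Two residuals of one cycle satisfy $R_i^*R_{i'}=G_{i'}$ for $i<i'$, by the minimum residual property. Since $f_{i'}/f_i\le\gamma^{i'-i}$, it follows that
$$|x_j^*x_{j'}|\le\gamma^{|j-j'|}\|x_j\|\,\|x_{j'}\|\qquad(j,j'\in I_t).$$
Hence
$$\Big\|\sum_{j\in I_t}x_j\Big\|^2\ge\Big(1-\frac{2\gamma}{1-\gamma}\Big)\sum_{j\in I_t}\|x_j\|^2\ge\frac{63}{81}\|x_{j_*}\|^2 .$$
By (3.2), the two sums have the same norm. This contradicts $x_{j_*}\neq0$. ∎

### 3.3. Arbitrary convergence curves

The curve (3.1) decreases very quickly. A slightly weaker bound holds for every strictly decreasing curve.

**Theorem 3.4.** *Let $\nu=\ell m$, $N=\nu+\ell+1$ and $G_0\succ\dots\succ G_N\succ0$. There is a prescription with these $G_i$ that is attained by no pair of order $\nu p$.*

*Proof.* Apply Lemma 3.1 with $\theta_i=\gamma^i$, where $\gamma\in(0,1)$ will be chosen below. Suppose that $(A,B)$ attains this prescription, and put $U_i=R_{i-1}-R_i$.

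The blocks $U_i$ from the iterations of one cycle have mutually orthogonal ranges, and $U_i^*U_i=G_{i-1}-G_i$. Hence
$$\mu\|c\|\le\|U_ic\|\le\kappa\|c\|$$
with constants $\mu,\kappa>0$ that depend only on the curve.

From $AR_{i-1}=\gamma^iU_i$ we get $AU_i=\gamma^iU_i-\gamma^{i+1}U_{i+1}$ for $i<N$. The blocks $Z_{j,t}=\gamma^{-jt}A^tU_j$ therefore satisfy
$$Z_{j,t+1}=Z_{j,t}-\gamma^{t+1}Z_{j+1,t}.$$
By induction, $\|Z_{j,t}\|\le2^t\kappa$ and $\|Z_{j,t}-U_j\|\le2^t\kappa\gamma$ whenever $j+t\le N$.

Counting columns gives a non-trivial relation $\sum_{j=1}^{\nu+1}U_jc_j=0$. Multiplication by $A^t$ yields
$$\sum_{j=1}^{\nu+1}\gamma^{jt}Z_{j,t}c_j=0,\qquad0\le t\le\ell .$$
Let $I_t$ consist of the iterations in $[1,\nu+1]$ that belong to cycle $\ell+1-t$. Apply Lemma 3.2 with $a_j=\|c_j\|$. In the relation for the resulting $t$, isolate $\sum_{j\in I_t}\gamma^{jt}U_jc_j$ and divide by $a_{j_*}\gamma^{j_*t}$. Orthogonality within the cycle gives
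$$\mu\le\kappa\Big(\frac{2\sqrt\gamma}{1-\gamma}+(\nu+1)2^\ell\gamma\Big).$$
This fails once $\gamma$ is small enough, and the choice of $\gamma$ does not depend on $(A,B)$. ∎

## 4. Prescribing behavior beyond the matrix dimension

Fix an integer $d\ge0$ and a prescription of length $N=\nu-1+d$. Using Lemma 2.3, extend it to $K$ complete cycles with $Km>N$, and choose an inner product on $\mathcal P_m$ for each cycle.

### 4.1. Folding the cycles into one

Let $Q^{(k)}$ be the final residual $\lambda$-matrix of cycle $k$. By (2.1) and conditions 1 and 2 of Definition 2.2, its coefficient of $z^m$ is nonsingular. Put
$$P_0=I,\qquad P_k=P_{k-1}Q^{(k)},\qquad \mathcal V_k=P_{k-1}\mathcal P_m,\qquad\mathcal R_k=P_k\mathbb C^p .$$
Then $P_k(0)=I$, and $P_k$ has degree $km$ with nonsingular leading coefficient. Hence
$$\mathcal P_{km}=\mathcal P_{(k-1)m}+\mathcal V_k,\qquad\mathcal P_{(k-1)m}\cap\mathcal V_k=\mathcal R_{k-1}. \tag{4.1}$$

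We transport the inner product of cycle $k$ to $\mathcal V_k$ through $g\mapsto P_{k-1}g$ and denote it by $\langle\cdot,\cdot\rangle_k$. The inner products of $\mathcal V_k$ and $\mathcal V_{k+1}$ agree on $\mathcal R_k$, because both give $P_k$ the Gram matrix $G_{km}$.

Consider the orthogonal complements
$$\mathcal E_k=\mathcal V_k\ominus\mathcal R_{k-1},\qquad\mathcal W_k=\mathcal V_k\ominus\mathcal R_k=\{g\in\mathcal V_k:g(0)=0\}.$$
Both have dimension $mp$, and their non-zero elements have degrees in $[(k-1)m+1,km]$. The space $\mathcal E_k$ contains the columns of $P_{k-1}\Pi_{km}$, and $\Pi_{km}(0)$ is nonsingular. Therefore
$$\{g(0):g\in\mathcal E_k\}=\mathbb C^p,\qquad\dim(\mathcal E_k\cap\mathcal W_k)=(m-1)p. \tag{4.2}$$

By (4.1), $\mathcal P_{Km}=\mathcal V_1\oplus\mathcal E_2\oplus\dots\oplus\mathcal E_K$. Let $M=(M_1,\dots,M_{K-1})$ be a tuple of arbitrary linear maps $M_k:\mathcal E_{k+1}\to\mathcal W_k$. Define $\Phi_M:\mathcal P_{Km}\to\mathcal V_1$ recursively by
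$$\Phi_Mg=g\quad(g\in\mathcal V_1),\qquad\Phi_Mg=\Phi_MM_kg\quad(g\in\mathcal E_{k+1}).$$
This map depends polynomially on $M$. On $\mathcal V_{k+1}$, it is the map $\mathrm{id}_{\mathcal R_k}\oplus M_k:\mathcal V_{k+1}\to\mathcal V_k$ followed by $\Phi_M|_{\mathcal V_k}$. Thus $\Phi_M|_{\mathcal V_k}$ is invertible if $M_1,\dots,M_{k-1}$ are invertible, and unitary if they are unitary.

For $g\in\mathcal P_\nu$ we put
$$\Lambda_Mg=\big(\Phi_M(z^tg)\big)_{0\le t<d}\in\mathcal V_1^{\,d}.$$
For a $\lambda$-matrix $\chi$, the equation $\Lambda_M\chi=0$ says that the sequence $\Phi_M(z^iI)$, $0\le i\le N$, obeys the recurrence with the coefficients of $\chi$. Block Hankel systems of this kind are familiar from partial realization theory; see [4].

### 4.2. Generating the matrix and the right-hand side

**Proposition 4.1.** *Let $\mathcal X$ be a complex affine space of $\lambda$-matrices of degree at most $\nu$. Let $h:\mathcal X\to\mathbb C^r$ be a polynomial map, where $r=0$ is allowed. Suppose that, for some $M$, the map*
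$$\mathcal X\ni\chi\mapsto(\Lambda_M\chi,\ h(\chi)) \tag{4.3}$$
*has a zero at which its derivative is surjective and whose coefficients of $z^0$ and $z^\nu$ are nonsingular.*

*Then the prescription of length $N$ is attained by a pair $(A,B)$ of order $\nu p$ with $A$ nonsingular. Moreover, $A$ is similar to multiplication by $z$ on $\mathcal P/\tilde\chi\mathcal P$, for some $\tilde\chi\in\mathcal X$ with $h(\tilde\chi)=0$ and nonsingular coefficient of $z^\nu$.*

*Proof.* **Step 1: unitary $M$.** The pairs $(M,\chi)$ with the stated properties form a constructible set. By Chevalley's theorem [6, Theorem 3.16], its projection to the space of tuples $M$ is constructible. By the implicit function theorem, this projection has a non-empty Euclidean interior. It therefore contains a non-empty Zariski-open set.

The unitary matrices are Zariski dense among the complex matrices. So we may assume that every $M_k$ is unitary. Let $\chi$ be a corresponding zero of (4.3).

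**Step 2: perturbed inner products.** For every sufficiently small Hermitian form $H$ on $\mathcal P_{Km}$, we construct a linear map $\Phi^H:\mathcal P_{Km}\to\mathcal V_1$ that depends smoothly on $H$, equals $\Phi_M$ for $H=0$, and satisfies
$$\|\Phi^Hg\|_1^2=\|g\|_k^2-H(g,g)\qquad(g\in\mathcal V_k,\ 1\le k\le K). \tag{4.4}$$

Put $\rho=(m+1)p$. Fix an orthonormal basis $g_1,\dots,g_\rho$ of $\mathcal V_k$ whose first $p$ vectors span $\mathcal R_{k-1}$. Let $g_1^H,\dots,g_\rho^H$ be its Gram–Schmidt orthonormalization with respect to $\langle\cdot,\cdot\rangle_k-H$. For $k=1$, put $\Phi^Hg_i^H=g_i$.

For $k>1$, suppose that $\Phi^H$ has been defined on $\mathcal P_{(k-1)m}$. Apply the Gram–Schmidt process in $\mathcal V_1$ to
$$\Phi^Hg_1^H,\ \dots,\ \Phi^Hg_p^H,\ \Phi_Mg_{p+1},\ \dots,\ \Phi_Mg_\rho .$$
For $H=0$ this list is orthonormal, so the result $u_1,\dots,u_\rho$ is defined and smooth for small $H$. The first $p$ vectors are left unchanged, since they are orthonormal by (4.4) for cycle $k-1$. By (4.1), setting $\Phi^Hg_i^H=u_i$ extends $\Phi^H$ to $\mathcal P_{km}$, and (4.4) holds for cycle $k$.

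**Step 3: a perturbed recurrence.** For $\tilde\chi\in\mathcal X$ near $\chi$, division with remainder gives $\mathcal P=\mathcal P_{\nu-1}\oplus\tilde\chi\mathcal P$. Let $\pi$ be the projection onto the first summand. Its restriction to $\mathcal P_{Km}$ depends smoothly on $\tilde\chi$. Let $|\cdot|$ denote the Euclidean norm of the coefficients, and for real $\varepsilon$ take
$$H(g,g)=\varepsilon|\pi g|^2 .$$
The equations
$$\Phi^H(z^t\tilde\chi)=0\quad(0\le t<d),\qquad h(\tilde\chi)=0 \tag{4.5}$$
are smooth in $(\varepsilon,\tilde\chi)$. For $\varepsilon=0$ they describe the zeros of (4.3). By the real implicit function theorem, they have a solution $\tilde\chi$ close to $\chi$ for some small $\varepsilon>0$. We fix such a solution, with nonsingular coefficients of $z^0$ and $z^\nu$.

**Step 4: the pair $(A,B)$.** Equip $\mathcal P_{\nu-1}$ with the inner product given by
$$\|g\|^2=\|\Phi^Hg\|_1^2+\varepsilon|g|^2,$$
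and identify it isometrically with $\mathbb C^{\nu p}$. Define $Ag=\pi(zg)$, and let $B$ be the inclusion of the constant polynomials. Then $g(A)\circ B=\pi g$ for all $g\in\mathcal P$. The characteristic polynomial of $A$ is a non-zero multiple of $\det\tilde\chi$, so $A$ is nonsingular.

If $g\in\mathcal P_N$, then $g-\pi g\in\tilde\chi\mathcal P_{d-1}$, and (4.5) gives $\Phi^H\pi g=\Phi^Hg$. Together with (4.4), this yields
$$\|g(A)\circ B\|^2=\|\Phi^Hg\|_1^2+\varepsilon|\pi g|^2=\|g\|_k^2\qquad(g\in\mathcal V_k\cap\mathcal P_N).$$
Suppose that cycle $k$ starts from $P_{k-1}(A)\circ B$, as is true for $k=1$. The last identity shows that, up to iteration $N$, this cycle has the inner product chosen for it. It therefore has no breakdown and generates the prescribed data. If it is complete, it ends with the residual $P_k(A)\circ B$. Induction on $k$ completes the proof. ∎

### 4.3. Building folds with triangular structure

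It remains to show that the Hankel system is non-degenerate for some $M$, whatever the prescription is. Proposition 4.1 allows this $M$ to be far from unitary.

Call a linear map $Y:\mathcal P_{Km}\to\mathbb C^{(m+1)p}$ a *fold* if $Y=L\Phi_M$ for some $M$ and some invertible $L$. We write $Y=(y_0,\dots,y_m)$, where each $y_a$ takes values in $\mathbb C^p$.

**Lemma 4.2.** *Let $1\le k<K$. Let $Y=(y_0,\dots,y_{m-1},0)$ be a linear map on $\mathcal P_{km}$ with $y_0(\mathcal W_k)=0$. Then arbitrarily close to $Y$ there is a linear map $\tilde Y$ on $\mathcal P_{km}$ such that*

1. *$\tilde y_0(\mathcal W_k)=0$, and $\tilde Y$ is injective on $\mathcal V_k$;*
2. *every linear extension of $\tilde Y$ with $\tilde y_0(\mathcal E_{k+1})=0$ and $\tilde Y(\mathcal E_i)=0$ for $i>k+1$ is a fold.*

*Proof.* Consider the linear space of all maps $Y'=(y_0,\dots,y_{m-1})$ on $\mathcal P_{km}$ with $y_0(\mathcal W_k)=0$. Let $\mathcal S$ be one of the spaces $\mathcal W_1,\dots,\mathcal W_{k-1},\mathcal E_1,\dots,\mathcal E_k$. By comparing degrees, or by (4.2) if $\mathcal S=\mathcal E_k$, we have
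$$\dim(\mathcal S\cap\mathcal W_k)\le(m-1)p .$$
Hence $y_0$ can be chosen to map $\mathcal S$ onto $\mathbb C^p$, and the other components can then be chosen so that $Y'|_{\mathcal S}$ is invertible. Thus $\det(Y'|_{\mathcal S})$ is a non-zero polynomial on this linear space. After an arbitrarily small perturbation of the given $Y'$, all these determinants are non-zero.

For $i<k$ put
$$M_i=(Y'|_{\mathcal W_i})^{-1}\,Y'|_{\mathcal E_{i+1}} .$$
These maps are invertible and determine $\Phi_M$ on $\mathcal P_{km}$. Induction over the cycles gives $Y'=Y'\Phi_M$ there.

Since $Y'|_{\mathcal V_1}$ has rank $mp$, it can be completed to an invertible map $L$ by $p$ arbitrarily small rows. Then $\tilde Y=L\Phi_M$ is close to $Y$ and has property 1. In particular, it maps $\mathcal W_k$ onto $\{0\}\times\mathbb C^{mp}$. Every map from $\mathcal E_{k+1}$ into that space is therefore of the form $\tilde YM_k$. Taking $M_i=0$ for $i>k$ proves property 2. ∎

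**Lemma 4.3.** *Let $\Omega$ be a monic $\lambda$-matrix of degree $\sigma$, and let $0\le j_0<\dots<j_m$ be integers. Define $k$ by $km<\sigma+j_m\le(k+1)m$. Suppose that $1\le k<K$ and*
$$\Omega\mathcal P_{j_0}\cap\mathcal W_k=\{0\}. \tag{4.6}$$
*Then there is a limit $Y$ of folds such that, for $0\le a\le m$,*
$$y_a(\Omega g)=\text{the coefficient of }z^{j_a}\text{ in }g\qquad(g\in\mathcal P_{j_a}). \tag{4.7}$$
*The conditions $k\ge1$ and (4.6) hold whenever $j_m-j_0\ge2m$.*

*Proof.* For $a\ge1$, let $y_a$ extract the coefficient of $z^{\sigma+j_a}$ on $\mathcal P_{(k+1)m}$. Then (4.7) holds for these $a$, and $y_m$ vanishes on $\mathcal P_{km}$.

Since $j_0\le j_m-m$, we have $\Omega\mathcal P_{j_0}\subseteq\mathcal P_{km}$. By (4.6), the sum $\Omega\mathcal P_{j_0}+\mathcal W_k+\mathcal E_{k+1}$ is direct. We can thus define $y_0$ on $\mathcal P_{(k+1)m}$ so that it satisfies (4.7) and vanishes on $\mathcal W_k+\mathcal E_{k+1}$. Put $Y=0$ on $\mathcal E_i$ for $i>k+1$. Lemma 4.2 shows that $Y$ is a limit of folds.

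If $j_m-j_0\ge2m$, then $0\le\sigma+j_0\le(k-1)m$. Hence $k\ge1$, and (4.6) follows by comparing degrees. ∎

**Lemma 4.4.** *Let $d\ge1$ and $q=(m+1)d\le\nu$. Let $\Omega$ be monic of degree $\nu-q$, with $\Omega(0)$ nonsingular. Then there is an $M$ for which $\Lambda_M$ is bijective both on $\Omega\mathcal P_{q-1}$ and on $z\Omega\mathcal P_{q-1}$.*

*Proof.* Both spaces have dimension $qp=\dim\mathcal V_1^{\,d}$. The two determinants are polynomials in $M$, so it suffices to find a suitable $M$ for each space separately.

Put $j_a=(a+1)d-1$. Let $\Omega'$ be $\Omega$ or $z\Omega$, and suppose that Lemma 4.3 applies to $\Omega'$. A non-zero $g\in\mathcal P_{q-1}$ has degree $j_a-t$ for some $a\in[0,m]$ and $t\in[0,d-1]$. By (4.7), $y_a(z^t\Omega'g)$ is the leading coefficient of $g$. Hence the map
$$g\mapsto\big(Y(z^t\Omega'g)\big)_{0\le t<d}$$
is injective. It remains injective when $Y$ is replaced by a nearby fold, as required.

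If $d\ge2$, then $j_m-j_0=md\ge2m$, and this argument covers both spaces.

Let $d=1$. For the first space, (4.6) holds because $j_0=0$, $\Omega(0)$ is nonsingular, and the elements of $\mathcal W_k$ vanish at zero. The case $k=0$ occurs only if $\Omega=I$, and then $\Phi_M$ is the identity on $\Omega\mathcal P_m=\mathcal V_1$.

It remains to find a fold that is injective on $\mathcal S=z\Omega\mathcal P_m$. Put $k=\ell-1\ge1$. Since $z\Omega$ has degree $km$, the space $\mathcal S_0=\mathcal S\cap\mathcal P_{km}$ has dimension $p$. Write $x\in\mathcal S$ as $x=x'+e$ with $x'\in\mathcal P_{km}$ and $e\in\mathcal E_{k+1}$. As $x$ varies, $e$ ranges over all of $\mathcal E_{k+1}$.

Among the maps $y_0$ that vanish on $\mathcal W_k$ and on all $\mathcal E_i$ with $i>k$, consider the two conditions
$$y_0(\mathcal S)=\mathbb C^p,\qquad\mathcal S_0\cap\ker y_0=\mathcal S_0\cap\mathcal W_k. \tag{4.8}$$
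Both are Zariski open. The second can be met because $\dim\mathcal S_0=p$. The first holds if $y_0$ is evaluation at zero on $\mathcal P_{km}$, since then $y_0x=x'(0)=-e(0)$ and (4.2) applies. Hence both can be met at once, and Lemma 4.2 provides a map $\tilde Y$ whose first component, extended by zero, still satisfies (4.8).

By (4.8) and property 1 of Lemma 4.2, $\tilde Y$ is injective on $\mathcal S_0$. The space $\mathcal S'=\mathcal S\cap\ker\tilde y_0$ has dimension $mp$, and $(\tilde y_1,\dots,\tilde y_m)$ is injective on $\mathcal S'\cap\mathcal P_{km}$. On a complement of this subspace in $\mathcal S'$, its values can be chosen freely through the extension to $\mathcal E_{k+1}$. Choose them so that it is injective on $\mathcal S'$. The resulting fold is injective on $\mathcal S$. ∎

### 4.4. The exact number of iterations

**Theorem 4.5.** *Let $n=\nu p$ with $\nu=\ell m$, and let $0\le s\le\nu$. The following are equivalent.*

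1. *For every prescription of length $N$ in the sense of Definition 2.2, and every monic $\lambda$-matrix $\Omega$ of degree $s$ with $\Omega(0)$ nonsingular, there are $A\in\mathbb C^{n\times n}$ and $B\in\mathbb C^{n\times p}$ that attain the prescription, with $A$ having the spectral factor $\Omega$.*
2. *$N\le\nu-1+\lfloor(\nu-s)/(m+1)\rfloor$.*

*When these hold, $A$ can be chosen nonsingular. For $p=1$, the equivalence also holds if one requires only that the roots of $\Omega$, counted with multiplicity, be eigenvalues of $A$.*

*Proof.* Statement 1 implies statement 2, in either version, by Theorem 3.3 with $\Omega=(z-1)^sI$.

For the converse, put $d=\lfloor(\nu-s)/(m+1)\rfloor$ and $q=(m+1)d$. Extend the prescription to length $\nu-1+d$, and put $\hat\Omega=(z-1)^{\nu-q-s}\,\Omega$. Let
$$\mathcal X=\{\hat\Omega\Theta:\ \Theta\text{ monic of degree }q\}.$$
We verify the hypothesis of Proposition 4.1 with $r=0$. For $d=0$ there are no equations, and $\chi=\hat\Omega$ suffices.

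For $d\ge1$, take $M$ from Lemma 4.4 applied to $\hat\Omega$. Bijectivity on $\hat\Omega\mathcal P_{q-1}$ shows that $\Lambda_M\chi=0$ has a solution $\chi=\hat\Omega\Theta\in\mathcal X$, and that the derivative there is bijective. If $\Theta(0)c=0$, then $\chi c$ lies both in $z\hat\Omega\mathcal P_{q-1}$ and in the kernel of $\Lambda_M$. Hence $\chi c=0$, and so $c=0$. Thus $\chi(0)$ is nonsingular.

Proposition 4.1 now gives an attaining pair in which $A$ is nonsingular and acts as multiplication by $z$ on $\mathcal P/\tilde\chi\mathcal P$, with $\tilde\chi\in\mathcal X$. Since $\tilde\chi\mathcal P\subseteq\Omega\mathcal P$, this space has the quotient $\mathcal P/\Omega\mathcal P$, on which $A$ induces $\mathcal C_\Omega$. Therefore $A$ has the spectral factor $\Omega$. ∎

The case $s=\nu$ shows that the range of $\nu-1$ iterations in [3, 10] is optimal when a full spectral factor is prescribed. At the other extreme, with $s=0$ and $m=p=1$, the sharp range is $\lfloor3n/2\rfloor-1$ iterations. Taking $N=\nu$ gives the exact cost of the last residual in the non-block case.

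**Corollary 4.6.** *Let $p=1$ and $n=\ell m$ with $\ell\ge2$. Every prescription of $\ell$ complete cycles, including the final residual norm and all Ritz values, is attained together with any $n-m-1$ prescribed non-zero eigenvalues. This is false for $n-m$ eigenvalues.*

**Remark 4.7.** The construction uses the divisibility of $\nu$ by $m$ only for $d=1$, in the last part of the proof of Lemma 4.4. If $m$ does not divide $\nu$, the proof of Theorem 3.3 applies with $\ell=\lceil\nu/m\rceil$. It gives $N\le\nu-1+\lfloor(\ell m-s)/(m+1)\rfloor$, which exceeds the bound in Theorem 4.5 by at most one.

## 5. Extension to the full spectrum for restarted block GMRES

A monic $\lambda$-matrix of degree $\nu$ has $\nu p^2$ free coefficients, while its determinant has only $\nu p$. For $p\ge2$, the surplus can be spent on further iterations.

We linearize the determinant at a $\lambda$-matrix where it vanishes identically and then use homogeneity. This idea comes from the theory of pole placement by output feedback; see Wang [12] and Rosenthal, Schumacher and Willems [8].

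**Theorem 5.1.** *Let $p\ge2$, $d\ge2$ and $3(m+1)d\le\nu-5$. Every prescription of length $\nu-1+d$ is attained by a complex pair $(A,B)$ of order $n=\nu p$ in which $A$ has any $n$ prescribed non-zero eigenvalues.*

*Proof.* Let $\psi$ be the desired characteristic polynomial. Let $\mathcal X$ be the space of all $\lambda$-matrices of degree at most $\nu$, and regard $\det$ as a map from $\mathcal X$ to the scalar polynomials of degree at most $n$. Call a zero of a map *regular* if the derivative there is surjective. Put
$$q=(m+1)d,\qquad\alpha=\lfloor(\nu+1)/3\rfloor,\qquad\beta=\nu-\alpha,\qquad j_a=\alpha+(a+1)d .$$
The hypotheses give $\alpha+q<\beta\le2\alpha+1$.

**Step 1: a model problem.** Let $Y^0$ be the map whose $a$th component extracts the coefficient of $z^{j_a}$, for $0\le a\le m$. Consider
$$\chi\mapsto\Big(\big(Y^0(z^t\chi)\big)_{0\le t<d},\ \det\chi\Big). \tag{5.1}$$
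Its first component lists the coefficients of $\chi$ with exponents in $[\alpha+1,\alpha+q]$. This component is surjective, and it vanishes on the $\lambda$-matrices with exponents in $J=[0,\alpha]\cup[\beta,\nu]$. One of these is
$$\chi_0=\begin{bmatrix}1&-z^\beta&&&\\ z^\alpha&-z^\nu&&&\\ &1&-z^\nu&&\\ &&\ddots&\ddots&\\ &&&1&-z^\nu\end{bmatrix}.$$
For $p=2$, only the leading $2\times2$ block is present.

The first two rows of $\chi_0$ are proportional, so $\det\chi_0=0$. Left and right null vectors are
$$u=(z^\alpha,-1,0,\dots,0)^T,\qquad v=(z^{(p-2)\nu+\beta},z^{(p-2)\nu},\dots,z^\nu,1)^T,$$
where $v=(z^\beta,1)^T$ for $p=2$. Deleting the second row and the last column leaves a matrix of determinant one. Hence $\operatorname{adj}\chi_0=\pm vu^T$, and the derivative of $\det$ at $\chi_0$ is $\xi\mapsto\pm u^T\xi v$.

Since $\beta\le2\alpha+1$, we have $\{0,\alpha\}+J=[0,\nu+\alpha]$. Adding the exponents that occur in $v$ gives all of $[0,p\nu]$. The derivative of $\det$ is therefore surjective even on the $\lambda$-matrices $\xi$ with exponents in $J$. Thus $\chi_0$ is a regular zero of (5.1).

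**Step 2: passage to a fold.** Since $j_m-j_0\ge2m$, Lemma 4.3 with $\Omega=I$ gives a limit $Y$ of folds that satisfies (4.7). For $\tau\neq0$, put $(S_\tau g)(z)=g(\tau z)$ and
$$Y^\tau=(\tau^{-j_a}\,y_aS_\tau)_{0\le a\le m}.$$
By (4.7), $Y^\tau\to Y^0$ as $\tau\to0$.

Regular zeros persist under small perturbations. Choose first a small $\tau\ne0$, and then a fold $\tilde Y=L\Phi_M$ close to $Y$, so that (5.1) with $\tilde Y^\tau$ in place of $Y^0$ has a regular zero. This map differs from
$$\Xi(\chi)=(\Lambda_M\chi,\ \det\chi)$$
only by the substitution $\chi\mapsto S_\tau\chi$ and an invertible linear change of coordinates in the target. Hence $\Xi$ has a regular zero.

**Step 3: assigning the spectrum.** For small $\eta\ne0$, the value $(0,\eta^p\psi)$ is taken by $\Xi$ at some $\chi_1$ where the derivative is still surjective. The two components of $\Xi$ are homogeneous of degrees $1$ and $p$. Therefore $\chi=\chi_1/\eta$ is a regular zero of
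$$\chi\mapsto(\Lambda_M\chi,\ \det\chi-\psi).$$
Its coefficients of $z^\nu$ and $z^0$ have determinants $1$ and $\psi(0)\ne0$, respectively. Proposition 4.1 with $h(\chi)=\det\chi-\psi$ yields an attaining pair for which $A$ has the characteristic polynomial $\psi$. ∎

Taking $d=2$ shows that, for sufficiently large block systems, the trade-off discussed in [10] can be avoided altogether.

**Corollary 5.2.** *Let $p\ge2$ and $\nu=\ell m\ge6m+11$. Every prescription of $\ell$ complete cycles, including the final block residual norm and all Ritz $\lambda$-matrices, is attained together with any $n$ prescribed non-zero eigenvalues.*

**Remark 5.3.** Let $N_*$ be the largest length for which every prescription is attained with every non-zero spectrum. For $p=1$, Theorem 4.5 gives $N_*=n-1$. Under the assumptions of Corollary 5.2, Theorems 3.3 and 5.1 give
$$\left\lfloor\frac{\nu-5}{3(m+1)}\right\rfloor\le N_*-(\nu-1)\le\left\lfloor\frac{\nu}{m+1}\right\rfloor .$$

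## 6. Conclusions and future work

We have determined for how many iterations the residual norms and Ritz $\lambda$-matrices of restarted (block) GMRES can always be prescribed together with a spectral factor of given degree. The result concerns complex systems of order $\ell mp$, without breakdown or end-of-cycle stagnation. Each iteration beyond the range of [3, 10] lowers the degree of the assignable factor by $m+1$. For large block systems, the eigenvalues themselves remain free over a fixed fraction of this additional range.

We have not determined the exact value of $N_*$ for $p\ge2$. The examples in Section 3 fix the Ritz $\lambda$-matrices, so a longer range may be possible in the block case if only the Ritz values are fixed. Finally, Proposition 4.1 uses the Zariski density of the unitary group, which has no counterpart for the real orthogonal group. It remains open whether real prescriptions can be attained by real systems over the same range.
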